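# Fixed-Time Integrated Network Localization and Formation Maneuver Control over Localizable Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fang, Xie, and Li proved that single-integrator agents in $\mathbb R^d$ with a common orientation can localize themselves and track a maneuvering formation in finite time over multi-layer $(d+1)$-rooted graphs, which are acyclic. This paper treats directed graphs with cycles. We assume that messages can be forwarded without delay, that the maneuver is uniformly nondegenerate, and that each follower's nominal position lies in the affine hull of the leaders that reach it. For nominally nondegenerate displacement, bearing, and relative-position constraints, finite-time convergence from every initial state is possible if and only if the nominal formation is localizable. In that case an explicit controller, with no mode switching or probing motion, makes every Filippov solution converge within a time independent of the initial state. For arbitrary lists of relative positions, distances, bearings, angles, and ratios of distances, and for similarity maneuvers, we also give the exact solvability condition. There, sufficiency is shown by an idealized clocked scheme with finitely many probing moves.

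## I. Introduction

A team of agents in which only a few leaders know their positions has two tasks. The followers must find out where they are, and they must move with the formation. The tasks are coupled, because the motion can carry the team through configurations in which the measured constraints do not determine the positions.

Fang, Xie, and Li [1] solved both tasks with displacement constraints, which can be computed from five types of relative measurements. Their main result [1, Theorem 4] gives global finite-time convergence when each follower has $d+1$ earlier neighbors with affinely independent nominal positions. A follower waits in a maintaining mode until these neighbors have arrived, and then switches to a maneuvering mode.

Two questions remain. (i) Which graphs with cycles admit a solution? On a cycle, the followers would wait for one another. The appendix of [1] sketches an extension to groups that are localizable whenever their outside neighbors are in general position, but gives no convergence proof. (ii) Can the settling time be bounded independently of the initial state?

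Other integrated schemes use distances and velocities, with persistent excitation [2] or without it [3]. The planar method of [4] allows certain cycles and uses measurements that keep the network localizable at all times. The angle-based and bearing-based schemes [5]–[7] use undirected links among the followers and converge asymptotically. They handle unlocalizable configurations through an excitation condition or a perturbation. For bearing-only formations, a prescribed convergence time is obtained in [8] with a time-varying gain. Table I compares the closest results.

**Table I. Comparison of integrated schemes.**

| Result | Measurements | Network | Mechanism | Convergence |
|---|---|---|---|---|
| [1] | Displacement constraints | Acyclic, $d+1$ neighbors | Two modes | Finite time |
| [6] | Bearings | Undirected | Excitation or perturbation | Asymptotic |
| [7] | Planar angles, with link attacks | Triangularly angle rigid | Perturbation | Asymptotic |
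| Theorem 2 | Displacement, bearing, and relative-position constraints | Directed, localizable | Adaptive gradient feedback | Fixed time |
| Theorem 4 | Any list of the five types | Directed, uniquely localizable | Clock and finite probing | Prescribed time |

Under the assumptions of Sections II and III, the contributions are as follows.

1. For the three kinds of linear constraints, localizability of the nominal formation is necessary and sufficient for convergence from every initial state (Theorem 2). In the model of [1] with generic nominal positions, this means exactly that every follower is $(d+1)$-reachable from the leaders (Theorem 1).
2. The controller of Theorem 2 has an explicit settling time that is independent of the initial state, and it tracks affine maneuvers. Its constant-gain version tolerates small measurement errors and disturbances for bounded initial errors (Theorem 3).
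3. For arbitrary lists of measurements and similarity maneuvers, the problem is solvable exactly when the nominal formation is uniquely localizable (Theorem 4).

Several ingredients are known. Gradient corrections from measured linear constraints appear in [4], [6]. For bearings, the idea of applying the measured constraint to the desired configuration is due to Zhao and Zelazo [9], and an estimate related to our Lemma 2 appears in [10]. Affine maneuvers are studied in [11]. The main new steps here are a global residual inequality for displacement constraints and a gain adaptation that turns it into a fixed settling time.

Section II states the problem, and Section III studies the constraints. Section IV contains the controller and the main theorem. Section V treats arbitrary measurements. An example and the conclusion follow in Sections VI and VII.

## II. Problem Statement

### A. Notations

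There are $n$ agents with positions $p_i\in\mathbb R^d$, $d\ge2$, stacked in $p$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. For $x\in\mathbb R^{nd}$ and a set $S$ of agents, $x_S$ is obtained by setting the blocks outside $S$ to zero.

In the directed graph $\mathcal G$, agent $i$ receives information from its neighbors $j\in\mathcal N_i$. Leaders have no neighbors. Paths are oriented along the flow of information, and $j$ is an *ancestor* of $i$ if there is a path from $j$ to $i$. A follower is *$(d+1)$-reachable* if it is the endpoint of $d+1$ paths that start at leaders and are otherwise disjoint.

A *component* $C$ is a strongly connected component of the subgraph of followers. Its ancestors outside $C$ form the set $U_C$. The *level* of $C$ is one plus the largest level of a component in $U_C$, or one if there is none. The largest level is $L$.

### B. Target Formation and Control Objective

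The agents share a common orientation and obey $\dot p_i=u_i$. Given a nominal configuration $r$, the target is
$$p_i^*(t)=A(t)r_i+\delta(t).\tag{1}$$
Only the leaders know their own positions and the functions $A,\delta$. The *similarity maneuvers* of [1] have $A=\beta Q$ with $\beta\in\mathbb R$ and $Q\in SO(d)$.

**Assumption 1.** The functions $A,\delta$ are continuously differentiable. There are constants $\beta_0>0$ and $\chi\ge1$ with $\sigma_{\min}(A(t))\ge\beta_0$ and $\sigma_{\max}(A(t))\le\chi\,\sigma_{\min}(A(t))$ for all $t$.

**Assumption 2.** The nominal position of each follower is an affine combination of those of its leader ancestors.

Assumption 2 holds automatically in the setting of [1], by Theorem 1 below.

Follower $i$ keeps an estimate $\hat p_i$. Put $\hat p_i=p_i$ for leaders, and let $e=\hat p-p$. Starting at time $t_0$, the objective is
$$\hat p(t)=p(t)=p^*(t)\qquad\text{for all }t\ge t_0+T.\tag{2}$$

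**Definition 1.** In a *scheme*, the input and the state update of each agent depend only on time and on the internal states and data of that agent and its ancestors. A scheme *solves the problem* if, for every maneuver considered and all initial times, positions, and internal states, solutions exist for all later times and each satisfies (2) for some $T$. The same is required of each subnetwork $C\cup U_C$, which no other agent influences.

The last clause is redundant when solutions are unique. All our hypotheses pass to these subnetworks, so the clause needs no separate verification below. Communication, including forwarding along paths, is exact and instantaneous. Collision avoidance is not considered.

**Lemma 1.** Suppose that, for some component $C$ and some $z=z_C\ne0$, the followers in $C$ sense the same data at $r+z$ as at $r$. Then no scheme solves the problem for the constant target $p^*\equiv r$.

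*Proof.* Suppose that one does. Take a solution and a time $t_1$ after which $p\equiv r$, so that the inputs vanish. On $[t_1,\infty)$, keep the internal states of $C\cup U_C$ and replace the positions by $r+z$. Agents in $U_C$ do not sense $C$, and agents in $C$ sense the same data as before. This is therefore a solution for $C\cup U_C$, and it never reaches the target. ∎

## III. Linear Constraints and Localizability

### A. Measured Constraints

Each follower owns a finite list of constraints. The *members* of a constraint $c$ are its owner $i$ and some neighbors of $i$. Let $E_c(x)$ be the matrix with columns $x_j-x_i$, where $j$ runs over these neighbors. A constraint provides a linear map $H_c:\mathbb R^{nd}\to\mathbb R^d$ and a vector $y_c$ with $H_cp=y_c$. There are three kinds.

- *Displacement*, with $d+1$ neighbors: $H_cx=E_c(x)h$ and $y_c=0$. Here $h$ is a unit vector, known up to sign, with $E_c(p)h=0$.
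- *Bearing*, with one neighbor: $H_cx=(I-gg^T)E_c(x)$ and $y_c=0$. Here $g$ is a unit vector with $E_c(p)=\|E_c(p)\|g$.
- *Relative position*, with one neighbor: $H_cx=E_c(x)$ and $y_c=E_c(p)$.

Any such $h$ or $g$ is called *admissible* at $p$. The vector $h$ consists of the displacement parameters of [1]. Outside a null set of configurations, it can be computed from the relative positions, distances, bearings, angles, or ratios of distances among the members [1, Appendix].

With $k\le d+1$ neighbors, $E_c(x)$ is the matrix of member positions multiplied by a difference matrix of norm $\sqrt{k+1}$. Hence
$$\|H_cx\|\le\|E_c(x)\|\le\sqrt{d+2}\,\|x\|.\tag{3}$$

**Assumption 3.** The matrix $E_c(r)$ has rank $d$ for each displacement constraint and is nonzero for each bearing constraint.

Let $\sigma_0>0$ be a lower bound for the nonzero singular values of these matrices, and put
$$\ell=\frac{\sqrt{d+2}}{\beta_0\sigma_0}.$$
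Let $\mathcal K_C$ be the set of constraints owned by followers in $C$, and let $K=\max_C|\mathcal K_C|$. Their members lie in $C\cup U_C$. We write $H_C$ and $y_C$ for the stacks over $c\in\mathcal K_C$. The maps obtained at $p=r$ are denoted by $\Omega_c$ and $\Omega_C$.

### B. Localizability of the Nominal Formation

**Definition 2.** The nominal formation is *localizable* if, for every component $C$,
$$\mu_C:=\min\{\|\Omega_Cx\|:\ x=x_C,\ \|x\|=1\}>0.$$
In that case we put $\mu=\min_C\mu_C/\chi$.

In the model of [1], after unused edges are deleted, each follower has $d+1$ neighbors and owns one displacement constraint $\sum_jw_{ij}(r_j-r_i)=0$. Let $\Omega_f$ be the scalar coefficient matrix of these equations, and let $\Omega_{ff}$ be its square submatrix of follower columns.

The next theorem identifies Definition 2 in this model. Its graph criterion is a version of the one for affine formations in [12], and the proof of (ii) follows the rubber-band argument of [13].

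**Theorem 1.** Suppose that each follower has exactly $d+1$ neighbors and owns only the displacement constraint on them.

(i) Under Assumption 3, localizability is equivalent to $\det\Omega_{ff}\ne0$, and it implies Assumption 2.

(ii) If every follower is $(d+1)$-reachable, then Assumption 3 and localizability hold for all $r$ outside a proper algebraic set.

(iii) If some follower is not $(d+1)$-reachable, then no $r$ satisfying Assumption 3 is localizable.

*Proof.* (i) The matrix $\Omega_{ff}$ is block triangular, with one square diagonal block for each component. This gives the equivalence.

Now let $f$ be an affine function that vanishes at the nominal positions of the leaders in $U_C$. The rows of $\Omega_f$ annihilate the vector $(f(r_j))_j$. The block of $\Omega_{ff}$ for the followers in $C\cup U_C$ is nonsingular, so $f(r_j)=0$ for all $j\in C\cup U_C$. Assumption 3 gives $f=0$. Thus these leaders affinely span $\mathbb R^d$.

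(ii) Put the leaders in general position. Consider weights $\pi_{ij}$, $j\in\mathcal N_i$, with row sums one, and define the follower positions by $r_i=\sum_j\pi_{ij}r_j$. These positions are rational functions of $\pi$, defined where this linear system is nonsingular.

Fix a follower $i$ and its $d+1$ paths. Give each follower on these paths, other than $i$, weight one on its predecessor. Give every other follower equal weights. Each follower is then linked to a leader through positive weights, so the system is nonsingular. Its solution places the neighbors of $i$ at $d+1$ distinct leaders. The determinant testing their affine independence is therefore a nonzero rational function of $\pi$.

Choose $\pi$ so that the system is nonsingular and these determinants are nonzero for all $i$. At the resulting $r$, the kernel of each $E_c(r)$ is spanned by $(\pi_{ij})_j$, so $\Omega_{ff}$ is nonsingular. If the signed maximal minors of $E_c(r)$ are used as unnormalized weights, $\det\Omega_{ff}$ becomes a polynomial in $r$, and we have shown that it is nonzero. Wherever it does not vanish, Assumption 3 also holds.

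(iii) Let $i$ be such a follower. By Menger's theorem, a set $X\not\ni i$ of at most $d$ agents meets every path from a leader to $i$. Let $W$ consist of $i$ and the agents that reach $i$ while avoiding $X$. Then $W$ contains only followers, and their rows in $\Omega_f$ are supported on $W\cup X$.

These rows annihilate the affine functions of $r$ on $W\cup X$, which form a space of dimension $d+1$ by Assumption 3. Their rank is thus at most $|W|+|X|-d-1<|W|$. Hence $\Omega_{ff}$ is singular. ∎

### C. Residual Inequality

The owner of $c$ can compute the residual
$$\rho_c=H_c\hat p-y_c=H_ce.$$
The measured map $H_C$ may lose rank, so a small residual does not in general imply a small error. The next lemma shows that it does when the estimates are at the target and $e_{U_C}=0$, whatever the actual positions in $C$.

**Lemma 2.** Let Assumptions 1 and 3 hold, and let the nominal formation be localizable. For every $p$, $\hat p$, and every admissible choice of constraints,
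$$\mu\|e_C\|\le(1+\ell\|e_C\|)\|\rho_C\|+\|H_Ce_{U_C}\|+\ell\|e_C\|\,\|H_C(\hat p-p^*)\|.\tag{4}$$
In particular, if $\hat p=p^*$ and $e_{U_C}=0$, then
$$\|\rho_C\|\ge\gamma(\|e_C\|),\qquad \gamma(x):=\frac{\mu x}{1+\ell x}.\tag{5}$$

*Proof.* Let $H_c^*$ be the map obtained at $p^*(t)$. We first show that, for all $x$,
$$\|H_c^*x\|\le\|H_cx\|+\ell\|x\|\,\|H_cp^*-y_c\|.\tag{6}$$

For a displacement constraint, let the unit vector $w$ span the kernel of $E_c(p^*)=AE_c(r)$. Let $\vartheta$ be the angle between the lines spanned by $h$ and $w$. The part of $h$ orthogonal to $w$ has length $\sin\vartheta$, so
$$\|H_cp^*\|=\|AE_c(r)h\|\ge\beta_0\sigma_0\sin\vartheta.$$
The part of $w$ orthogonal to $h$ has the same length, so
$$\|E_c(x)w\|\le\|E_c(x)h\|+\|E_c(x)\|\sin\vartheta.$$
Together with (3), these two inequalities give (6).

For a bearing, let $\vartheta$ be the angle between $g$ and the target bearing $g^*$. Then $\|H_cp^*\|\ge\beta_0\sigma_0\sin\vartheta$ and $\|gg^T-g^*g^{*T}\|=\sin\vartheta$, which again give (6). For a relative position, $H_c^*=H_c$.

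Next let $x=x_C$, and write $x=(I_n\otimes A)\zeta$. For each kind of constraint, $\|H_c^*x\|\ge\sigma_{\min}(A)\|\Omega_c\zeta\|$. For bearings this follows from
$$\|H_c^*x\|=\min_{s\in\mathbb R}\|A(E_c(\zeta)-sE_c(r))\|,$$
and for the other kinds it is immediate. Therefore $\|H_C^*x\|\ge\sigma_{\min}(A)\mu_C\|\zeta\|\ge\mu\|x\|$.

Finally, stack (6) over $\mathcal K_C$ with $x=e_C$, and substitute
$$H_Ce_C=\rho_C-H_Ce_{U_C},\qquad H_Cp^*-y_C=\rho_C-H_C(\hat p-p^*).$$
This gives (4). ∎

## IV. Control Design for the Agents

In view of (5), we drive the estimates to the target and use the residuals to correct the actual positions. Fix $\alpha>0$ and $0<a<1$. Let $\phi(x)=\|x\|^{a-1}x$, with $\phi(0)=0$.

### A. Design for the Leaders and the Position Estimates

For each follower $i\in C$, choose weights $\lambda_{ij}$, $j\in U_C$, with
$$\sum_j\lambda_{ij}=1,\qquad \sum_j\lambda_{ij}r_j=r_i.$$
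They exist by Assumption 2. Put $q_i=\sum_j\lambda_{ij}\hat p_j$ for a follower and $q_i=p_i^*$ for a leader. With $\varepsilon_i=\hat p_i-q_i$, every agent uses
$$\dot{\hat p}_i=\hat v_i:=\dot q_i-\alpha\big(\phi(\varepsilon_i)+\|\varepsilon_i\|\varepsilon_i\big).\tag{7}$$
For a leader this means $u_i=\hat v_i$. For a follower, $\dot q_i=\sum_j\lambda_{ij}\hat v_j$ involves only $U_C$, so there is no algebraic loop. The two-power feedback in (7) is the standard fixed-time construction [14].

**Lemma 3.** On each set $C\cup U_C$, the difference $\hat p-p^*$ is a fixed linear function of the $\varepsilon_j$ in that set. Under (7), each $\|\varepsilon_i\|$ is nonincreasing, and $\hat p=p^*$ for $t\ge t_0+T_0$, where $T_0=\frac{2-a}{\alpha(1-a)}$.

*Proof.* By (1), $p_i^*=\sum_j\lambda_{ij}p_j^*$ for each follower. Hence
$$\hat p_i-p_i^*=\varepsilon_i+\sum_j\lambda_{ij}(\hat p_j-p_j^*),$$
and the first claim follows by induction on the level. Under (7),
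$$\tfrac{d}{dt}\|\varepsilon_i\|=-\alpha(\|\varepsilon_i\|^a+\|\varepsilon_i\|^2).$$
The norm is at most one after time $1/\alpha$, and is zero after a further time $1/(\alpha(1-a))$. ∎

### B. Design for the Followers

Let $H_{c,i}$ be the $d\times d$ block of $H_c$ acting on agent $i$. It is zero unless $i$ is a member of $c$. Follower $i\in C$ applies
$$u_i=\hat v_i+\alpha\sum_{c\in\mathcal K_C}H_{c,i}^T\big(\phi(\rho_c)+\theta_c\rho_c\big).\tag{8}$$
This input does not depend on the signs of the vectors $h$. The owner of $c$ keeps a scalar state $\kappa_c\ge1$ and sets
$$\theta_c=\frac{\kappa_c^2}{1+\kappa_c^2s_C^2},\qquad \dot\kappa_c=\alpha\theta_c\|\rho_c\|^2.\tag{9}$$
Here $s_C$ is the maximum of $\|\varepsilon_j\|$ over $j\in U_C$ and of $\|\rho_{c'}\|$ over the constraints $c'$ owned in $U_C$.

The law (9) is a superlinear variant of high-gain adaptation [15]. The scalar $s_C$ prevents finite escape while the ancestors are still converging. The *constant-gain version* uses $\theta_c\equiv0$ and needs neither $\kappa_c$ nor $s_C$.

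The admissible constraints are not unique at degenerate configurations. By a *solution* we mean an absolutely continuous curve whose derivative lies, almost everywhere, in the convex hull of the right-hand sides of (7)–(9) over all admissible choices.

The admissible sets are nonempty, compact, and upper semicontinuous in $p$. Solutions therefore exist locally and can be continued while they remain bounded [16, §7]. They include all Filippov solutions of any implementation that computes admissible constraints outside a null set of configurations. An inequality that is linear in the derivative and holds for every admissible choice also holds along every solution.

### C. Main Result

**Theorem 2.** Let Assumptions 1–3 hold, and suppose that the followers sense only the constraints of Section III-A. Some scheme solves the problem if and only if the nominal formation is localizable.

If it is localizable, every solution of (7)–(9), from any initial time and state, exists for all later times and satisfies (2) with
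$$T=\frac1\alpha\left[\frac{2-a}{1-a}+L\left(\frac{4\ell^2K}{\mu^2}+\frac{\ell^{\,a-1}}{1-a}\Big(\frac2\mu\Big)^{1+a}\right)\right].\tag{10}$$
The gains are bounded along each solution. The constant-gain version also achieves (2), with $T$ depending on the initial state.

*Proof.* *Necessity.* Suppose that $\Omega_Cz=0$ with $z=z_C\ne0$, and let $s\ne0$ be small. For a displacement constraint in $\mathcal K_C$, the matrix $E_c(r+sz)$ still has rank $d$ and annihilates the nominal vector $w$. For a bearing, $E_c(r+sz)$ is a positive multiple of $E_c(r)$. Relative positions are unchanged. Thus $C$ senses the same data at $r+sz$ as at $r$, and Lemma 1 applies.

For sufficiency, let $V_C=\frac12\|e_C\|^2$ and $b_c=H_ce_{U_C}$. Since $\dot e_i=\hat v_i-u_i$ and $H_ce_C=\rho_c-b_c$, each admissible choice gives
$$\dot V_C=-\alpha\sum_{c\in\mathcal K_C}(\rho_c-b_c)^T\big(\phi(\rho_c)+\theta_c\rho_c\big).\tag{11}$$

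*No finite escape.* Consider a solution on a bounded interval $[t_0,t_1)$. By Lemma 3, $\hat p$ is bounded there. We show by induction on the level that $e_C$ and the gains of $C$ are bounded.

Assume that $e_{U_C}$ is bounded, and apply (4) to each component $D\subset U_C$. The factor $\|e_D\|$ on the right is bounded. The norms $\|\rho_D\|$ and $\|H_D(\hat p-p^*)\|$ are at most constant multiples of $s_C$, by the definition of $s_C$, Lemma 3, and (3). Thus $\|e_D\|$ is at most a constant multiple of $s_C+\|e_{U_D}\|$.

Leaders have zero estimation error. Taking the components $D$ in order of level, we obtain a constant $M$ such that
$$\|b_c\|\le Ms_C,\qquad \|b_c\|\le M\qquad(c\in\mathcal K_C)$$
on $[t_0,t_1)$, for every admissible choice. Now use
$$b_c^T\phi(\rho_c)\le\|b_c\|^{1+a}+\|\rho_c\|^{1+a},\qquad b_c^T\rho_c\le\tfrac12\|b_c\|^2+\tfrac12\|\rho_c\|^2,$$
together with $\theta_cs_C^2\le1$. Equations (9) and (11) give
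$$\frac d{dt}\Big(V_C+\frac12\sum_{c\in\mathcal K_C}\kappa_c\Big)\le\alpha K\Big(M^{1+a}+\frac{M^2}2\Big).$$
This completes the induction. Every solution therefore exists for all $t\ge t_0$.

*Settling time.* Suppose that, from some time on, $\hat p=p^*$ and $e_{U_C}=0$. Then $s_C=0$, $b_c=0$, and $\theta_c=\kappa_c^2$ for every admissible choice. Since $1+a<2$, we have $\sum_c\|\rho_c\|^{1+a}\ge\|\rho_C\|^{1+a}$. From (5), (9), and (11),
$$\dot V_C\le-\alpha\,\gamma(\|e_C\|)^{1+a},\qquad \frac d{dt}\sum_{c\in\mathcal K_C}\frac1{\kappa_c}\le-\alpha\,\gamma(\|e_C\|)^2.\tag{12}$$

In particular, $\|e_C\|$ is nonincreasing. While $\|e_C\|\ge1/\ell$, we have $\gamma(\|e_C\|)\ge\mu/(2\ell)$. The sum in (12) stays in $(0,K]$, so this phase lasts at most $4\ell^2K/(\alpha\mu^2)$.

Afterwards $\gamma(\|e_C\|)\ge\mu\|e_C\|/2$, and so
$$\tfrac d{dt}\|e_C\|\le-\alpha(\mu/2)^{1+a}\|e_C\|^a.$$
Hence $e_C$ reaches zero within a further time $\ell^{a-1}(2/\mu)^{1+a}/(\alpha(1-a))$ and remains zero.

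By Lemma 3, this argument applies to level one from time $t_0+T_0$. Induction over the $L$ levels gives (10). After that time all residuals vanish, and the gains are constant.

For the constant-gain version, the bound on $\dot V_C$ still excludes finite escape, and the first inequality in (12) still holds. It makes $V_C$ decrease at rate at least $\alpha(\mu/2\ell)^{1+a}$ while $\|e_C\|\ge1/\ell$. The rest is unchanged. ∎

*Remark 1.* On the graphs of [1], each component is a single follower, and one can take $\lambda_{ij}=w_{ij}/\sum_kw_{ik}$. Apart from measurement data, a follower then needs only $\hat p_j$, $\hat v_j$, and one scalar from each neighbor.

In a larger component, these signals are forwarded, and each member of $c$ inside the component also needs its term of (8) from the owner. This takes one hop on a two-way link and otherwise follows a directed path in the component. No follower receives $A$ or $\delta$.

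*Remark 2.* The adaptation matters for (10). With only displacement and bearing constraints and $\hat p=p^*\equiv r$, the constant-gain input is bounded independently of $p$. Its settling time therefore grows at least linearly with the initial error.

The lower bound $\beta_0$ strengthens the condition $\beta\ne0$ implicit in [1]. It is needed only until the errors vanish, because (11) alone keeps them at zero.

*Remark 3.* Theorem 2 requires $h$ to come from measurements, rather than from the neighbors' estimates. Angles do not determine $h$ when all members are collinear. Such configurations form a null set, so Filippov solutions starting in it or crossing it are covered. An implementation that switches the constraint off and remains in this set is not covered. Theorem 4 has neither restriction.

### D. Measurement Errors and Disturbances

The arrival test in [1] requires exact equalities, whereas (8) contains no such test. We say that the *noise level* is $\nu$ if two conditions hold. First, each follower obeys $\dot p_i=u_i+\omega_i$ with $\|\omega_i\|\le\nu$. Second, the vectors $h$, $g$, and the relative positions used in (8) are within $\nu$ of admissible ones.

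**Theorem 3.** Let Assumptions 1–3 hold, let $A$ be bounded, and let the nominal formation be localizable. Use the constant-gain version. For every $R>0$ there are $\nu_0,M,T_R>0$ with the following property. If $\nu\le\nu_0$, and $\|p-p^*\|$ and $\|\hat p-p^*\|$ are at most $R$ at time $t_0$, then
$$\|p(t)-p^*(t)\|=\|e(t)\|\le M\nu\qquad\text{for }t\ge t_0+T_R.$$

*Proof.* Let $\nu\le1$. All constants below are independent of $\nu$ and $t_0$, and a tilde marks a perturbed quantity.

The noise does not enter (7). Thus Lemma 3 holds, $E_c(\hat p)$ is bounded, and $\tilde\rho_c=\rho_c+O(\nu)$. It follows that $\|\dot e\|=O(1+\|e\|)$, so $e$ is uniformly bounded on any initial interval of given length.

Assume inductively that $\hat p=p^*$ and $e_{U_C}=O(\nu)$ from a time $t_1$ on, where $t_1-t_0$ is a constant. Choose a constant $R_1>\|e_C(t_1)\|$. While $\|e_C\|\le R_1$, we have $\tilde H_ce_C=\tilde\rho_c+O(\nu)$. Hence
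$$\dot V_C\le-\alpha\|\tilde\rho_C\|^{1+a}+O(\nu)\big(\|\tilde\rho_C\|^a+\|e_C\|\big).$$
Moreover, (4) and (3) give
$$\mu\|e_C\|\le(1+\ell R_1)\|\tilde\rho_C\|+O(\nu),\qquad \|\tilde\rho_C\|=O(\|e_C\|+\nu).$$

Let $M_C$ be a sufficiently large constant. In the region $M_C\nu\le\|e_C\|\le R_1$, the norms $\|\tilde\rho_C\|$ and $\|e_C\|$ are comparable. There,
$$\dot V_C\le-(k_1\|e_C\|-k_2\nu)\|e_C\|^a,$$
where $k_1,k_2>0$ do not depend on $M_C$.

Take $M_C\ge2k_2/k_1$ and $\nu_0<R_1/M_C$. Then $\frac d{dt}\|e_C\|\le-\frac{k_1}2\|e_C\|^a$ in this region. The ball of radius $M_C\nu$ is reached within time $2R_1^{1-a}/(k_1(1-a))$ and is never left. Induction on the level completes the proof. ∎

## V. Arbitrary Relative Measurements

Displacement parameters discard part of the measured information, and computing them requires many measurements among the members. The necessity part of Theorem 2 therefore leaves room for schemes that use the measurements directly. This section gives the exact condition for such schemes.

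Let $\mathcal K_C$ now be any finite list of measurements owned by followers in $C$, each taken among its owner and the owner's neighbors. Each measurement depends on one or two position differences $v,v'$. We associate with it a rational function $F_c=P_c/D_c$ of the configuration.

| Measurement | $P_c$ | $D_c$ |
|---|---|---|
| Relative position | $v$ | $1$ |
| Distance | $v^Tv$ | $1$ |
| Bearing | $vv^T$ | $v^Tv$ |
| Angle | $(v^Tv')^2$ | $(v^Tv)(v'^Tv')$ |
| Ratio of distances | $v^Tv$ | $v'^Tv'$ |

If $D_c(p)=0$, the sensor returns the value "undefined". Otherwise the measured value determines $F_c(p)$, and $F_c(p)$ determines the measured value up to at most two choices.

**Definition 3.** The nominal formation is *uniquely localizable* if, for every component $C$ and every $z=z_C\ne0$, some measurement in $\mathcal K_C$ takes different values at $r$ and $r+z$.

This is the usual uniqueness property of network localization [17], with $U_C$ as the anchor set. Applying one similarity to two configurations preserves equality of their measurements. The property therefore also holds at every target $p^*(t)$ of a similarity maneuver.

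**Theorem 4.** Consider similarity maneuvers under Assumptions 1 and 2, and suppose that all measurements are defined at $r$. Some scheme solves the problem if and only if the nominal formation is uniquely localizable. In that case, for every $T>0$, there is a deterministic scheme with a common clock that achieves (2) from every initial time and state.

*Proof.* Necessity is Lemma 1. For sufficiency, keep the definitions of $q_i$ and $\varepsilon_i$. An agent can give $\varepsilon_i$ any desired velocity by choosing $\hat v_i=\dot q_i+\dot\varepsilon_i$.

*A test.* Let $S$ be a set of agents that contains all ancestors of its members. Say that $S$ *passes* if $\varepsilon_j=0$ on $S$ and every measurement owned in $S$ equals its value at $\hat p$. Then $S$ passes exactly when $\hat p=p=p^*$ on $S$. Indeed, Lemma 3 gives $\hat p=p^*$ on $S$, and unique localizability gives $p=p^*$ by induction on the level. The converse is immediate.

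*The scheme.* Divide time into rounds of length $\tau=T/(L+1)$. In a round starting at $t^0$, put
$$t^k=t^0+\tfrac\tau2(1-2^{-k}),\qquad t^\infty=t^0+\tfrac\tau2.$$
For each component $C$, fix a sequence $(\xi_k)$ that is dense in a ball of the space $\{z:z=z_C\}$. The component keeps a *record*, which is a finite list of polynomial equations in an unknown $z=z_C$. It follows four rules.

1. At $t^0$, it clears its record. It becomes *active* if $C\cup U_C$ fails the test, and inactive otherwise. It can be active only in the first half of a round.
2. While active, it moves $\varepsilon_C$ at constant velocity to reach $\xi_k$ at the next time $t^k$. If $U_C$ fails the test at that time, it becomes inactive. Otherwise it records
$$P_c(\hat p-z)=F_c(p)\,D_c(\hat p-z)\tag{13}$$
for each defined measurement in $\mathcal K_C$. It becomes inactive if the record has at most one real solution.
3. Leaders and inactive components move their $\varepsilon_i$ at constant velocity to reach zero at the end of the round.
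4. In the second half of the round, if the record has exactly one solution $z$, the followers use $u_i=\hat v_i+2z_i/\tau$. In all other cases $u_i=\hat v_i$.

*Probing stops after finitely many moves.* Suppose that $C$ stays active up to $t^\infty$. Then $e_C$ is constant. For all large $k$, the set $U_C$ passes at $t^k$, and
$$p(t^k)=p^*(t^k)+\xi_k-e_C\qquad\text{on }C\cup U_C.$$
Let $z$ satisfy all recorded equations, and put $\Delta=e_C-z$. By (13), the polynomial
$$D_c(x)\big[P_c(x+\Delta)D_c(x)-P_c(x)D_c(x+\Delta)\big]$$
vanishes at all these points $x=p(t^k)$.

Restrict configurations to $C\cup U_C$, and write $x^*=p^*(t^\infty)$. The points $p(t^k)$ accumulate at every point of a ball in the affine space $X=\{x^*+z':z'=z'_C\}$. The polynomial therefore vanishes on $X$. Since $D_c(x^*)\ne0$, we obtain $F_c(x+\Delta)=F_c(x)$ as rational functions on $X$.

Iterating this identity shows that the polynomial
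$$s\longmapsto P_c(x^*+s\Delta)D_c(x^*)-P_c(x^*)D_c(x^*+s\Delta)$$
vanishes at every integer, and hence identically. Thus $F_c(x^*+s\Delta)$ is constant for small $s$. The measured value is continuous there and has at most two possibilities, so it is constant too. This holds for all $c\in\mathcal K_C$, and unique localizability forces $\Delta=0$.

The solution sets of the successive records thus form a decreasing sequence of real algebraic sets whose intersection is contained in $\{e_C\}$. By Hilbert's basis theorem, such a sequence is eventually constant. Some finite record therefore has at most one solution, which contradicts the assumption that $C$ stays active.

This argument allows an arbitrary initial record. From every initial state, each round therefore contains finitely many moves, and the trajectories are piecewise continuously differentiable.

*Settling time.* At the end of the first, possibly partial, round, all $\varepsilon_i$ vanish. The leaders remain on target from then on.

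Suppose that $U_C$ passes throughout a full round. If $C\cup U_C$ passes at its start, then $C$ remains inactive with an empty record and stays on target. Otherwise $C$ probes. The constant vector $e_C$ satisfies every equation (13), so it is the unique solution when probing stops. Rules 3 and 4 then give $\varepsilon_C=0$ and $e_C=0$ at the end of the round.

Each full round settles one more level, so (2) holds after time $(L+1)\tau=T$. ∎

*Remark 4.* Identification from finitely many experiments is a classical idea; see [18]. Theorem 4 settles solvability, but its scheme needs exact tests, the solution of polynomial systems, and possibly very fast moves. We make no claim about its efficiency or noise tolerance. Where Theorem 2 applies, (7)–(9) is much simpler to implement.

## VI. Example

In the plane, take leaders $1,2,3$ and followers $4,5,6$. The neighbors of follower $3+k$ are leader $k$ and the other two followers. Let
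$$r_1=(-1,-1),\quad r_2=(3,-1),\quad r_3=(-1,3),$$
$$r_4=(0,0),\quad r_5=(1,0),\quad r_6=(0,1).$$
Each follower is the centroid of its neighbors. With one displacement constraint per follower,
$$\Omega_{ff}=\frac1{\sqrt3}\begin{bmatrix}-3&1&1\\1&-3&1\\1&1&-3\end{bmatrix},\qquad \mu_C=\frac1{\sqrt3}.$$
Theorem 2 applies with $L=1$ and $K=3$. No follower has more than one leader as a neighbor, so the graph is not multi-layer $3$-rooted.

If the follower triangle starts with the wrong orientation, it must become degenerate on its way to the target. Suppose, for instance, that $p_5$ is the midpoint of $p_4\ne p_6$, and that their line contains no leader. All three measured constraints then reduce to $p_4-2p_5+p_6=0$. They involve no leader and localize no follower.

At $\hat p=r$, however, each residual is a nonzero multiple of $r_4-2r_5+r_6=(-2,1)$. By (11), the error continues to decrease strictly.

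## VII. Conclusion

Under the stated assumptions, integrated localization and formation maneuver control needs localizability only at the nominal formation. For linear constraints, this condition is necessary, and an explicit controller achieves a fixed settling time whenever it holds. For arbitrary measurements of the five types and similarity maneuvers, unique localizability is the exact condition. Unaligned frames, communication delays, and collision avoidance are not treated here.
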